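# A SHORT CONVERGENCE PROOF FOR AN INEXACT NEWTON METHOD THAT REUSES ONE FACTORIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Forsgren has proposed an inexact Newton method for $F(z)=0$ in which the Newton equation of iteration $k$ is solved approximately by $2^k$ solves with the fixed matrix $F'(z_0)$. He showed that $p$ iterations, that is, $2^p-1$ solves, give an error of order $2^p$. The setting is that $F'$ is nonsingular at a solution and Lipschitz continuous on a ball around it, and that $z_0$ is sufficiently close to this solution. We give a short proof of this theorem, with a smaller constant. The proof consists of one identity and one induction on the number of solves. It makes no use of the exact Newton step, the convergence theory of Newton's method, spectral radii or matrix series.

## 1. Introduction

We consider the local convergence of a method for the nonlinear equation

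$$F(z)=0. \tag{1.1}$$

The solution $z^*$ and the initial point $z_0$ are as follows.

**Assumption 1.1.** The map $F:\mathbb R^n\to\mathbb R^n$ is of class $C^1$, with $F(z^*)=0$ and $F'(z^*)$ nonsingular. Moreover, $\|F'(u)-F'(v)\|\le L\|u-v\|$ for all $u$ and $v$ in the ball $B=\{z:\|z-z^*\|\le\|z_0-z^*\|\}$.

Newton's method needs a new matrix factorization at every iterate. The simplified Newton method avoids this cost by using $F'(z_0)$ throughout. It is classical that each of its steps raises the order of the error by one; see Traub [9], Shamanskii [7], Ortega and Rheinboldt [6] and Kelley [3].

Forsgren [2] instead uses $F'(z_0)$ for iterative refinement of the Newton equation at $z_k$. Starting from $d_{k,0}=0$, iteration $k$ computes

$$F'(z_0)(d_{k,i+1}-d_{k,i})=-\big(F(z_k)+F'(z_k)d_{k,i}\big),\qquad i=0,\dots,2^k-1, \tag{1.2}$$

and sets $z_{k+1}=z_k+d_{k,2^k}$. Iterations $k=0,\dots,p-1$ form a *$p$-cycle*. Let $C>0$ be a constant for the local quadratic convergence of Newton's method, and suppose that

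$$M=C+8L\|F'(z^*)^{-1}\|,\qquad \|F'(z_0)^{-1}\|\le2\|F'(z^*)^{-1}\|,\qquad M\|z_0-z^*\|\le\beta<1. \tag{1.3}$$

Forsgren's main result [2, Theorem 3.1] is that a $p$-cycle takes $2^p-1$ solves and that

$$\|z_k-z^*\|\le M^{2^k-1}\|z_0-z^*\|^{2^k}\le\beta^{2^k-1}\|z_0-z^*\|,\qquad k=1,\dots,p. \tag{1.4}$$

In [2], the Lipschitz condition is stated on an open neighborhood $N_1(z^*)$ containing $z_0$. The inclusion $B\subseteq N_1(z^*)$ is used tacitly, beginning with the first line of the proof of Lemma 2.1 there. It is automatic if $N_1(z^*)$ is a ball centered at $z^*$, and it holds for any neighborhood once $C$ is taken large enough. Assumption 1.1 makes this convention explicit, and Example 4.1 shows that it cannot be dropped.

The proof in [2] compares $d_{k,2^k}$ with the Newton step. It bounds a spectral radius, expands the Newton step in a Neumann series, and estimates the tail of the series. An induction then combines this estimate with the convergence theorem for Newton's method. General analyses of inexact Newton methods also begin with the accuracy to which the Newton equation is solved. Dembo, Eisenstat and Steihaug [1] and Kelley [4] measure this accuracy by the residual, and Kjelgaard Mikkelsen, López-Villellas and García-Risueño [5] measure it by the relative error of the step. To our recollection, the idea of doubling the number of inner iterations goes back at least to Sherman [8]. We know of no proof of (1.4) other than the one in [2].

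We compare each inner iterate $z_k+d_{k,i}$ directly with $z^*$, and we count solves rather than iterations. It then turns out that every solve multiplies the error bound by the same factor $M\|z_0-z^*\|$. This pattern of induction is borrowed from the classical analysis of the simplified Newton method, and Forsgren already observed that the two methods behave alike for equal numbers of solves. Our contribution is to show that the classical induction carries over to (1.2). This is done in Theorem 3.1, whose proof uses no result from the cited works.

All norms are Euclidean vector norms or the induced matrix norms.

## 2. An expression for the error after one solve

With $z=z_k$, $y=z_k+d_{k,i}$ and $y^+=z_k+d_{k,i+1}$, a single solve in (1.2) reads

$$F'(z_0)(y^+-y)=-\big(F(z)+F'(z)(y-z)\big). \tag{2.1}$$

**Lemma 2.1.** *Let Assumption 1.1 hold and let $F'(z_0)$ be nonsingular. If $z\in B$ and $y$, $y^+$ satisfy (2.1), then*

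$$\|y^+-z^*\|\le L\|F'(z_0)^{-1}\|\Big(\|z-z_0\|\,\|y-z^*\|+\tfrac12\|z-z^*\|^2\Big).$$

**Proof.** Adding $F'(z_0)(y-z^*)$ to both sides of (2.1) gives

$$F'(z_0)(y^+-z^*)=\big(F'(z_0)-F'(z)\big)(y-z^*)+\big(F'(z)(z-z^*)-F(z)\big). \tag{2.2}$$

The first term on the right has norm at most $L\|z-z_0\|\,\|y-z^*\|$. Since $F(z^*)=0$, the second term is the Taylor remainder $\int_0^1\big(F'(z)-F'(z+t(z^*-z))\big)(z-z^*)\,dt$, which has norm at most $\frac L2\|z-z^*\|^2$. ∎

## 3. One order of convergence per solve

We now apply Lemma 2.1 to the solves of a cycle in the order in which they are made.

**Theorem 3.1.** *Let Assumption 1.1 hold, let $F'(z_0)$ be nonsingular, and let $M$ and $\beta$ satisfy*

$$M\ge\tfrac52L\|F'(z_0)^{-1}\|,\qquad M\|z_0-z^*\|\le\beta<1. \tag{3.1}$$

*Then, for every positive integer $p$, the $p$-cycle defined by (1.2) takes $2^p-1$ solves with $F'(z_0)$, and its iterates satisfy (1.4).*

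**Proof.** Let $y_0=z_0$, and let $y_j$ be the point $z_k+d_{k,i+1}$ produced by the $j$th solve of the cycle. Iteration $k$ is preceded by $1+2+\dots+2^{k-1}=2^k-1$ solves, so $z_k=y_{2^k-1}$ and the cycle takes $2^p-1$ solves. Put $r=\|z_0-z^*\|$ and $\theta=Mr\le\beta$. We show by induction that

$$\|y_j-z^*\|\le\theta^jr,\qquad j=0,\dots,2^p-1. \tag{3.2}$$

Taking $j=2^k-1$ then gives (1.4).

The case $j=0$ is trivial. Suppose that (3.2) holds for $y_0,\dots,y_j$, and let solve $j+1$ belong to iteration $k$. Then $z_k=y_s$, where $s=2^k-1$ satisfies $s\le j\le2s$. Hence $\|z_k-z^*\|\le\theta^sr$, and since $\theta<1$ it follows that

$$z_k\in B,\qquad \|z_k-z_0\|\le2r,\qquad \|z_k-z^*\|^2\le\theta^{j}r^2 .$$

Lemma 2.1 and (3.1) now give

$$\|y_{j+1}-z^*\|\le L\|F'(z_0)^{-1}\|\Big(2r\cdot\theta^jr+\tfrac12\theta^jr^2\Big)\le M\theta^jr^2=\theta^{j+1}r. \qquad ∎$$

Forsgren's conditions (1.3) imply (3.1), because they give $\frac52L\|F'(z_0)^{-1}\|\le5L\|F'(z^*)^{-1}\|\le M$. Thus [2, Theorem 3.1] is proved, with its original $M$ and $\beta$. The rest of the paper is not needed for this conclusion.

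For repeated cycles we obtain [2, Corollary 3.1], with $C+8L\|F'(z^*)^{-1}\|$ reduced to $\frac72L\|F'(z^*)^{-1}\|$.

**Corollary 3.1.** *Let Assumption 1.1 hold, and let $M\ge\frac72L\|F'(z^*)^{-1}\|$ and $M\|z_0-z^*\|\le\beta<1$. Suppose that $p$-cycles are repeated, each using the Jacobian at its own initial point. Then all iterates are well defined, and*

$$\|z_{lp}-z^*\|\le M^{2^p-1}\|z_{(l-1)p}-z^*\|^{2^p}\le\beta^{2^p-1}\|z_{(l-1)p}-z^*\|,\qquad l=1,2,\dots.$$

**Proof.** Put $\kappa=\|F'(z^*)^{-1}\|$. For $z\in B$ we have $\kappa L\|z-z^*\|\le\frac27$, so every vector $v$ satisfies

$$\|v\|\le\kappa\|F'(z^*)v\|\le\kappa\|F'(z)v\|+\tfrac27\|v\|.$$

Thus $F'(z)$ is nonsingular with $\|F'(z)^{-1}\|\le\frac75\kappa$, and so $\frac52L\|F'(z)^{-1}\|\le M$. Theorem 3.1 therefore applies to a cycle started at any point of $B$, and it shows that the cycle also ends in $B$. ∎

## 4. Two examples

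Both examples have $n=1$ and $z^*=0$. The first explains why the Lipschitz condition is placed on the ball $B$.

**Example 4.1.** Let $F$ be a $C^1$ function that equals $z$ on $(-0.1,0.1)$, equals $3z$ on $(0.2,0.3)$, and equals $z-\frac14$ on $(0.9,1.1)$. Let $N_1(z^*)$ be the union of the first and third intervals. On this set $F'=1$, so $L=0$. From any point of $N_1(z^*)$, Newton's method reaches $0$ either directly or by way of $\frac14$, and its quadratic error bound holds with $C=\frac12$.

The point $z_0=1$ satisfies (1.3) with $M=\beta=\frac12$. However, (1.2) gives $z_1=\frac14$, and each of the next two solves multiplies the iterate by $-2$. Hence $z_2=1$, whereas (1.4) would require $|z_2|\le\frac18$.

Forsgren remarks that his proof needs at least $2^k$ solves in iteration $k$. The second example shows that the method itself needs them.

**Example 4.2.** Let $F(z)=z+\frac12z^2$, and make $m_k\ge1$ solves in iteration $k$. Identity (2.2) becomes

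$$(1+z_0)\,y^+=(z_0-z_k)\,y+\tfrac12z_k^2 .$$

Let $z_0\to0^+$, and say that a quantity has order $\nu$ if it is asymptotic to a positive multiple of $z_0^\nu$. Then $z_1=z_0^2/(2+2z_0)$ has order $\nu_1=2$. If $z_k$ has order $\nu_k\ge2$, then $z_0-z_k$ has order one, so a solve turns an iterate of order $\nu$ into one of order $\min\{\nu+1,2\nu_k\}$. Consequently,

$$\nu_{k+1}=\min\{\nu_k+m_k,\,2\nu_k\}.$$

It follows that $\nu_p\le2^p$, with equality if and only if $m_k\ge2^k$ for all $k<p$.

## 5. Summary and discussion

Under Assumption 1.1 and the closeness condition (3.1), we have derived Forsgren's bound (1.4) from the identity (2.2) and one induction. The argument also bounds every inner iterate, by (3.2), and the only matrix it inverts is $F'(z_0)$.

The proof also explains the doubling. It requires only that solve $j+1$ use the linearization of $F$ at a point $y_s$ with $s\le j\le2s$. The choice $s=j$ renews the linearization before every solve, and this is the simplified Newton method. Keeping each linearization for as long as the inequality permits gives $s=0,1,3,7,\dots$, and this is Forsgren's method. The bound (3.2) holds for both choices and for every schedule between them.
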